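# An accelerated forward–backward algorithm with a metric linesearch: near-optimal oracle complexity for every directional modulus of smoothness, with applications to regression and classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the minimization of $f+g$ over a ball of known radius in a Hilbert space, where $f$ is a finite continuous convex function given by a first-order oracle and $g$ is a known convex function. We propose an accelerated forward–backward algorithm whose linesearch changes the metric and whose inertial term points to a Gaussian center of gravity. It takes no smoothness information as input. Suppose that the linearization error of $f$ along each displacement $d$ is at most $\rho(d)$, where $\rho$ is an arbitrary even function. We prove that the algorithm makes $O(\mathcal C\log 2\mathcal C)$ oracle calls, where $\mathcal C$ is the worst-case complexity of the best randomized method designed for that $\rho$. When $\rho(d)=\Omega(\|Ad\|)$, with $A$ compact and $\Omega(t)/t^2$ nonincreasing, the logarithm disappears, and we determine $\mathcal C$ up to absolute constants from the singular values of $A$. Applications include a dimension-free $O(1/\varepsilon)$ bound for hinge-loss classification with bounded features and weights. All bounds count oracle calls, not arithmetic operations.

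**Keywords:** Convex minimization; Forward–backward algorithm; Linesearch; Oracle complexity; Lower bounds; Extreme learning machine

## 1 Introduction

This paper concerns the composite convex problem

$$\min_{x\in X}\ F(x):=f(x)+g(x),\qquad X=\{x\in H:\|x\|\le R\},\tag{1}$$

where $H$ is a real Hilbert space, $f:H\to\mathbb R$ is convex and continuous, and $g:H\to\mathbb R\cup\{+\infty\}$ is convex and lower semicontinuous with $X\cap\operatorname{dom}g\ne\emptyset$. An unconstrained problem takes this form once a bound on the norm of a solution is known. Regularized regression and classification are typical examples.

The classical method for such problems is the forward–backward iteration $x_{n+1}=\operatorname{prox}_{\alpha_ng}(x_n-\alpha_n\nabla f(x_n))$ [1]. Its usual analysis, like that of its accelerated form [2], needs a Lipschitz gradient. In 2016, Bello Cruz and Nghia [3] showed that weak convergence only requires $\nabla f$ to be bounded and uniformly continuous on bounded sets, provided the step size is chosen as follows.

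**Linesearch 1** Given $x$ and $\delta\in(0,\frac12)$, reduce $\alpha$ geometrically until $x^+=\operatorname{prox}_{\alpha g}(x-\alpha\nabla f(x))$ satisfies
$$\alpha\|\nabla f(x^+)-\nabla f(x)\|\le\delta\|x^+-x\|.$$

In 2021, Sarnmeta, Inthakon, Chumpungam and Suantai [4] added inertia and a projection, and used the resulting method to train extreme learning machines.

**Algorithm 1** At step $n$, project $x_n+\beta_n(x_n-x_{n-1})$ onto $\operatorname{dom}g$, take two forward–backward steps with Linesearch 1, and let $x_{n+1}$ be a convex combination of the two results.

They proved weak convergence when $\sum\beta_n<+\infty$. Under further conditions, including step sizes bounded away from zero, they bounded the error by $O(1/t_n^2)$, where $t_n=1+\sum_{k\ge n}\beta_n\cdots\beta_k$. Summability forces $t_n\to1$, so this bound leaves the underlying question open. If nothing is known about the smoothness of $f$, how much can a linesearch method exploit?

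For smoothness measured by the length of the displacement, the answer is well developed. Nesterov's universal method [5] attains the optimal high-dimensional rates for all Hölder classes [6, 7], and its analysis extends to general isotropic curvature bounds [8]. Learning problems, however, are far from isotropic. The loss may be nonsmooth in a few directions and almost affine in most others.

Several works exploit particular kinds of anisotropy. Liu et al. [9] adapt to the Hessian spectrum, for quadratics and for functions with Lipschitz Hessian. Gladin [10] gives a cutting-plane method that adapts to low-dimensional gradient structure, and [11] studies optimal complexity across all dimensions. For Lipschitz functions with a known set of possible subgradients, Bullins et al. [12] bound the complexity through the sequential fat-shattering dimension, complementing the lower bound of Srebro and Sridharan [13]. Smooth problems in known $\ell_p/\ell_q$ geometries are treated in [14, 15].

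We treat all translation-invariant bounds on the linearization error at once, on Hilbert balls, with a method that is not told which bound holds. The oracle returns $f(x)$ and a fixed subgradient $f'(x)$. Write $D_f(a,b)=f(a)-f(b)-\langle f'(b),a-b\rangle$. For an even function $\rho:H\to[0,+\infty]$, let $\mathcal F_\rho$ be the class of all $f$ with

$$D_f(x+d,x)\le\rho(d)\quad\text{for all }x,d\in H.\tag{2}$$

No homogeneity, rotation invariance or differentiability is assumed. We prove three statements.

1. If $\rho(td)\ge t^2\rho(d)$ for $0<t\le1$, then Algorithm 2 below solves (1) to accuracy $\varepsilon$ with $O(N_*)$ oracle calls. The number $N_*$ is defined in (3) through the volume of an enclosing ellipsoid (Theorem 6).
2. For such $\rho$, every randomized method needs at least a constant times $N_*/\log 2N_*$ calls, even if it knows $\rho$ and $g=0$ (Theorem 8). Consequently, Algorithm 2 is optimal up to one logarithm for every even $\rho$ (Corollary 9).
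3. For $\rho(d)=\Omega(\|Ad\|)$, with $A$ compact and $\Omega(t)/t^2$ nonincreasing, the two bounds agree up to absolute constants (Theorem 10).

Several ingredients have earlier sources. The accelerated step has the form used by Auslender and Teboulle [16], the projection of the inertial point follows [3, 4], and the additive tolerance in the linesearch comes from [5]. Rank-one changes of metric go back to space dilation [17] and quasi-Newton methods; see [15] for a recent use with acceleration on quadratics. The center-of-gravity method is due to Levin and Newman [18, 19]. Gaussian-weighted centroids appear in [20], and a lifted space is used for smooth problems in [11]. The lower bound builds on the nested-interval functions of [6, 21] and on the idea of local smoothing in [7].

Section 2 collects definitions and lemmas. Section 3 presents the algorithm and proves the upper and lower bounds. Section 4 applies them to regression and classification, and Section 5 concludes.

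## 2 Preliminaries

Logarithms are natural unless a base is shown, and $\log_+t=\max\{0,\log t\}$. The letters $c,C$ denote positive absolute constants that may change from line to line. We write $F_*$ for the minimum in (1), which is attained by weak compactness, and $\|u\|_B^2=\langle u,Bu\rangle$.

Let $\mathcal C(\rho,R,\varepsilon)$ be the least $n\ge1$ for which some randomized method has the following property: for every $f\in\mathcal F_\rho$ having a global minimizer in $X$, its $n$th query point $x$ satisfies $f(x)-\min f\le\varepsilon$ with probability at least $1/2$. The method may depend on $\rho,R,\varepsilon$ and may query anywhere in $H$.

An even function $\rho:H\to[0,+\infty]$ is a *modulus* if $\rho(td)\ge t^2\rho(d)$ for all $d$ and $0<t\le1$. For $\delta>0$, put

$$K_\delta=\{p\in H:\langle p,d\rangle\le\rho(d)+\delta\ \text{ for all }d\in H\}.$$

These sets are convex, symmetric and increasing in $\delta$.

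Let $\mathcal Q$ be the set of operators $Q$ such that $Q-I$ is positive semidefinite of finite rank. The determinant is well defined and monotone on $\mathcal Q$, and
$$\det(Q+w\otimes w)=(1+\|w\|_{Q^{-1}}^2)\det Q.$$
For $K\subset H$, define

$$\mathcal E(K)=\inf\{\tfrac12\log\det Q:\ Q\in\mathcal Q,\ \|w\|_{Q^{-1}}\le1\text{ for all }w\in K\}.$$

In finite dimension, this is the logarithm of the volume of the smallest centered ellipsoid containing $K$ and the unit ball, relative to the unit ball. Our complexity measure is

$$N_*(\rho,R,\varepsilon)=\min\Big\{N\ge1:\ \mathcal E\Big(\frac{R}{\varepsilon\sqrt N}\,K_{\varepsilon/N}\Big)\le N\Big\},\tag{3}$$

where $N$ is an integer. The minimum or infimum of an empty set is $+\infty$.

**Lemma 1** ([22]) *For a log-concave probability density on $\mathbb R^k$, every halfspace containing the centroid has probability at least $1/e$.*

**Lemma 2** *Let $Q\in\mathcal Q$ and $x,v_1,\dots,v_T\in H$. Let $\gamma$ be the centered Gaussian measure with covariance $\sigma^2I$ on a finite-dimensional subspace containing these vectors and the range of $Q-I$. Then*

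$$\gamma\{u:|\langle v_i,u-x\rangle|\le3\sigma\|v_i\|_{Q^{-1}}\text{ for all }i\}\ge\exp\Big(-\frac{\|x\|^2}{2\sigma^2}-\frac12\log\det Q-\frac T{200}\Big).$$

*Proof* The set is $x+S$ with $S$ symmetric. Averaging the density at $x+u$ and $x-u$ gives $\gamma(x+S)\ge e^{-\|x\|^2/2\sigma^2}\gamma(S)$. If $\gamma'$ is the centered Gaussian measure with covariance $\sigma^2Q^{-1}$, comparison of densities gives $\gamma(S)\ge(\det Q)^{-1/2}\gamma'(S)$. By Šidák's inequality [23], the centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Each slab here has $\gamma'$-measure at least $0.997>e^{-1/200}$. □

**Lemma 3** ([24]) *If $v_1,\dots,v_m\in\mathbb R^l$ and $\sum v_i\otimes v_i=I$, then there is a set $J$ of $\max\{1,\lfloor l/4\rfloor\}$ indices such that*
$$\Big\|\sum_{i\in J}t_iv_i\Big\|^2\ge\frac l{4m}\sum_{i\in J}t_i^2\quad\text{for all real }t_i.$$

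For $l\ge4$ this is the restricted invertibility theorem with parameter $1/2$. For $l<4$, take the longest vector.

**Lemma 4** *Let $q\ge2$, $1/q+1/q'=1$ and $\eta>0$. Define*
$$\Phi(y)=\max_\pi\big\{\langle\pi,y\rangle-\tfrac\eta2\|\pi\|_{q'}^2\big\},$$
*where $\pi$ ranges over the probability simplex. Then $\Phi$ is convex and differentiable, its gradient is the unique maximizer $\pi(y)$, and:*

(i) $\Phi(y)\ge\max_iy_i-\eta/2$;

(ii) $D_\Phi(y+t,y)\le\min\{2\|t\|_\infty,\ q\|t\|_q^2/(2\eta)\}$;

(iii) $\pi_i(y)=0$ *whenever* $y_i<\max_jy_j-\eta$.

*Proof* The penalty is $\eta/(q-1)$-strongly convex for $\|\cdot\|_{q'}$ [25]. Conjugacy gives differentiability and the second bound in (ii). The first bound follows from $D_\Phi(y+t,y)\le\langle\pi(y+t)-\pi(y),t\rangle$. Testing a vertex gives (i). On the simplex, the partial derivatives of the penalty lie in $[0,\eta]$. In the situation of (iii), moving weight from $i$ to a maximal coordinate would therefore increase the objective. □

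**Lemma 5** *If every $w\in K$ has norm at most $a$ and lies within distance $1/\sqrt2$ of a fixed $k$-dimensional subspace, then $\mathcal E(K)\le\frac k2\log(1+2a^2)$.*

*Proof* Take $Q=I+2a^2P$, where $P$ is the orthogonal projection onto the subspace. □

## 3 Main results

The algorithm runs in rounds indexed by a budget $N$. In round $N$, put

$$\lambda=\frac{\varepsilon N^2}{9R^2},\qquad\delta=\frac\varepsilon{16N},\qquad r=\sqrt{\varepsilon N},\qquad
\psi(t)=\begin{cases}t\,e^{-r^2/t},&t\ge\varepsilon/2,\\0,&t<\varepsilon/2.\end{cases}$$

The function $\psi$ is nondecreasing and log-concave.

When its test fails, Linesearch 1 shortens the step in all directions. The next rule instead makes a rank-one change of the metric along the observed gradient difference.

**Linesearch 2** Given $x\in X\cap\operatorname{dom}g$, $c\in H$, $\theta\in(0,1]$ and $B\in\lambda\mathcal Q$.

**Step 1.** Let $y$ be the projection of $x+\theta(c-x)$ onto $X$ in the norm $\|\cdot\|_B$. Compute

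$$z=\operatorname*{argmin}_{u\in X}\Big\{\langle f'(y),u\rangle+g(u)+\frac\theta2\|u-c\|_B^2\Big\},\qquad x^+=x+\theta(z-x),$$

and set $p=f'(x^+)-f'(y)$ and $S=\langle p,x^+-y\rangle$.

**Step 2.** If $S\le\frac12\|x^+-y\|_B^2+\delta$, **output** $(y,z,x^+,B)$.

**Step 3.** Replace $B$ by $B+6\,p\otimes p/S$. If $\det(B/\lambda)>e^{4N}$, abandon the round. Otherwise return to Step 1.

The target $c$ of the inertial step comes from a measure on pairs $(u,\tau)$, thought of as guesses for a minimizer and the minimum value. Given an iterate $x_n$ and a maximum $m_n$ of finitely many affine functions, define

$$d\mu_n(u,\tau)=\psi\big(F(x_n)-\tau\big)\,\mathbf 1[\tau\ge m_n(u)]\,d\gamma(u)\,d\tau.\tag{4}$$

Here $\gamma$ is the centered Gaussian measure with covariance $(R^2/N)I$ on any finite-dimensional subspace containing the slopes of $m_n$. The measure $\mu_n$ is log-concave. Its total mass $|\mu_n|$ and its centroid do not depend on the chosen subspace.

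**Algorithm 2** Given $R,\varepsilon>0$. Let $x_1$ minimize $f(0)+\langle f'(0),u\rangle+g(u)$ over $X$, and let $\underline F$ be the minimum value. For $N=1,2,4,\dots$, run the following round, until a point is returned.

Abandon the round if $F(x_1)-\underline F>\varepsilon e^{3N}$. Otherwise set $B_0=\lambda I$ and $m_1\equiv\underline F$. For $n=1,\dots,600N$:

1. If $|\mu_n|=0$, return $x_n$. Otherwise let $(c_n,\tau_n)$ be the centroid of $\mu_n$, and put
$$\Delta_n=F(x_n)-\tau_n,\qquad\theta_n=\min\{1,\Delta_n/r^2\}.$$
2. Compute $(y_n,z_n,x_n^+,B_n):=$ **Linesearch 2**$(x_n,c_n,\theta_n,B_{n-1})$.
3. *Descent step.* If $F(x_n^+)\le F(x_n)-\theta_n\Delta_n/4$, set $x_{n+1}=x_n^+$ and $m_{n+1}=m_n$.
4. *Cutting step.* Otherwise set $x_{n+1}=x_n$ and $m_{n+1}=\max\{m_n,a_n\}$, where $v_n=\theta_nB_n(c_n-z_n)$ and
$$a_n(u)=f(y_n)+\langle f'(y_n),z_n-y_n\rangle+g(z_n)+\langle v_n,u-z_n\rangle-r\|v_n\|_{B_n^{-1}}.$$

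If all these iterations are completed, return $x_{600N+1}$.

**Theorem 6** *For problem (1), the following hold.*

(i) *Any point $x$ returned by Algorithm 2 satisfies $F(x)-F_*\le\varepsilon$.*

(ii) *If $f\in\mathcal F_\rho$ for a modulus $\rho$, the algorithm makes at most $C\,N_*(\rho,R,\varepsilon)$ oracle calls.*

(iii) *If $\|f'\|\le G$ on $X$, it makes at most $C(1+G^2R^2/\varepsilon^2)$ oracle calls.*

*Proof* We first show that every completed iteration satisfies

$$|\mu_{n+1}|\le e^{-1/40}|\mu_n|.\tag{5}$$

Under the normalized measure $\mu_n$, the variable $t=F(x_n)-\tau$ is at least $\varepsilon/2$ and has mean $\Delta_n$. Hence $\Delta_n\ge\varepsilon/2$, and

$$\theta_n\Delta_n\ge\frac{\varepsilon}{4N}=4\delta,\qquad\theta_nr^2\le\Delta_n.\tag{6}$$

Consider a descent step. The density in (4) does not increase anywhere. By Markov's inequality, $t\le2\Delta_n$ on at least half of the mass. On that part, concavity of $\log\psi$ gives

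$$\frac{\psi(t-\theta_n\Delta_n/4)}{\psi(t)}\le\exp\Big[-\frac{\theta_n\Delta_n}4\Big(\frac1t+\frac{r^2}{t^2}\Big)\Big]\le\exp\Big[-\frac{\theta_n}8-\frac{\theta_nr^2}{16\Delta_n}\Big]\le e^{-1/16}.$$

Since $(1+e^{-1/16})/2<e^{-1/40}$, inequality (5) follows.

Now consider a cutting step. Write
$$\ell(u)=f(y_n)+\langle f'(y_n),u-y_n\rangle+g(u),\qquad b=\|c_n-z_n\|_{B_n}.$$
The function $\ell$ is convex and $\ell\le F$. Because $x_n^+\in X$ and $y_n$ is a projection onto $X$, we have $\|x_n^+-y_n\|_{B_n}\le\theta_nb$. The subgradient inequality at $x_n^+$ and the accepted test yield

$$F(x_n^+)\le\ell(x_n^+)+S\le(1-\theta_n)F(x_n)+\theta_n\Big(\ell(z_n)+\frac{\theta_nb^2}2\Big)+\delta.$$

The descent test failed, so (6) implies $\ell(z_n)+\theta_nb^2/2>F(x_n)-\Delta_n/2$. Since $\|v_n\|_{B_n^{-1}}=\theta_nb$, we obtain

$$a_n(c_n)=\ell(z_n)+\theta_nb^2-\theta_nrb\ge\ell(z_n)+\frac{\theta_nb^2}2-\frac{\theta_nr^2}2>F(x_n)-\Delta_n=\tau_n.$$

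Thus the discarded halfspace $\{\tau<a_n(u)\}$ contains the centroid. Lemma 1 gives $|\mu_{n+1}|\le(1-1/e)|\mu_n|$, which proves (5).

Next, we bound the mass from below. Let $x^*$ solve (1), and suppose that $F(x_n)-F_*>\varepsilon$ after $n-1\le600N$ completed iterations. At each cutting step $i<n$, optimality of $z_i$ says that $v_i$ is a subgradient at $z_i$ of the corresponding function $\ell$ restricted to $X$. Therefore

$$a_i(u)\le F_*+\langle v_i,u-x^*\rangle-r\|v_i\|_{B_i^{-1}}\quad\text{for all }u\in H.\tag{7}$$

Apply Lemma 2 to these vectors $v_i$, with $x=x^*$, $Q=B_{n-1}/\lambda$ and $\sigma^2=R^2/N$. We have $3\sigma\sqrt\lambda=r$ and $B_i\preceq B_{n-1}$, so
$$3\sigma\|v_i\|_{Q^{-1}}\le r\|v_i\|_{B_i^{-1}}.$$
Also, $\det Q\le e^{4N}$ and $\underline F\le F_*$. By (7),

$$\gamma\{u:m_n(u)\le F_*\}\ge e^{-N/2-2N-3N}.$$

For $\tau\in[F_*,F_*+\varepsilon/2]$, we have $\psi(F(x_n)-\tau)\ge\psi(\varepsilon/2)=\frac\varepsilon2e^{-2N}$. Consequently,

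$$|\mu_n|\ge\frac{\varepsilon^2}4e^{-15N/2}.\tag{8}$$

In particular, a point returned because the mass vanishes is $\varepsilon$-optimal. Moreover, $\psi(t)\le t$ for $t\ge0$ gives
$$|\mu_1|\le\tfrac12(F(x_1)-\underline F)^2\le\tfrac12\varepsilon^2e^{6N}.$$
By (5), $|\mu_{600N+1}|\le\frac12\varepsilon^2e^{-9N}$, which is incompatible with (8). This proves (i).

We now count oracle calls. When a trial is rejected, $S>\delta$ and $S>\frac12\|x^+-y\|_B^2$. The Cauchy–Schwarz inequality then gives $S^2<2S\|p\|_{B^{-1}}^2$. Hence Step 3 multiplies $\det(B/\lambda)$ by
$$1+6\|p\|_{B^{-1}}^2/S>4.$$
A round therefore has at most $3N+1$ rejected trials and $600N$ accepted ones. Each trial costs two calls.

It remains to find a round that is not abandoned. Define

$$W_N=\Big\{\sqrt{\tfrac6{\lambda S}}\;p:\ \ p=f'(a)-f'(b),\ \ S=\langle p,a-b\rangle>\delta,\ \ a,b\in X\Big\}.$$

We claim that round $N$ is not abandoned if $\mathcal E(W_N)\le N$.

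After $k$ rejections, $Q=B/\lambda$ has the form $I+\sum_{i\le k}w_i\otimes w_i$ with $w_i\in W_N$. If $Q_*$ is admissible in the definition of $\mathcal E(W_N)$, then
$$\det Q\le\det\Big(Q_*+\sum_{i\le k}w_i\otimes w_i\Big)\le2^k\det Q_*.$$
Taking the infimum and using $4^k\le\det Q$, we get $\det Q\le e^{2N}\sqrt{\det Q}$. Thus $\det Q\le e^{4N}$.

For the initial test, take $a=x_1$ and $b=0$, so that $F(x_1)-\underline F=D_f(x_1,0)\le S\le R\|p\|$. If $S\le\delta$, the test is passed. Otherwise the associated $w\in W_N$ satisfies
$$\frac{54S}{\varepsilon N^2}=\frac{6S}{\lambda R^2}\le\|w\|^2\le e^{2\mathcal E(W_N)}\le e^{2N}.$$
Hence $S\le\varepsilon e^{3N}$, and the claim follows.

Every element of $W_N$ can be written as

$$\sqrt{864}\,\frac R{\varepsilon\sqrt N}\,tp,\qquad t=\sqrt{\delta/S}\in(0,1).\tag{9}$$

If $f\in\mathcal F_\rho$, then for every $d$,
$$\langle p,d\rangle=D_f(b+d,b)+D_f(b,a)-D_f(b+d,a)\le\rho(d)+S.$$
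When $\rho$ is a modulus, it follows that
$$\langle tp,d\rangle=t^2\langle p,d/t\rangle\le t^2\rho(d/t)+\delta\le\rho(d)+\delta.$$
So $tp\in K_\delta$. For $N\ge864N_*$, (9) gives $W_N\subset\frac R{\varepsilon\sqrt{N_*}}K_{\varepsilon/N_*}$, and hence $\mathcal E(W_N)\le N$. Summing the costs of the doubling rounds proves (ii).

Under the assumption of (iii), (9) shows that $W_N$ lies in the unit ball once $N\ge3456\,G^2R^2/\varepsilon^2$. Then $\mathcal E(W_N)=0$, and the proof is complete. □

We turn to lower bounds. A smoothed maximum of affine functions can reveal many of them in one query if their values are nearly tied. The next lemma controls this effect with hidden exponential offsets.

**Lemma 7** *Let $\rho$ be a modulus, $\delta>0$ and $q\ge2$. Suppose that $p_1,\dots,p_k\in H$ and $\beta_1,\dots,\beta_k\ge1/12$ satisfy:*

C1. $kq\delta\le\varepsilon$;

C2. $[d]:=\big(\sum_j|\langle p_j,d\rangle|^q\big)^{1/q}\le\rho(d)+\delta$ *for all* $d\in H$;

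C3. $\big\|\sum_jt_jp_j\big\|^2\ge\dfrac{k\varepsilon^2}{R^2}\sum_j\beta_j^2t_j^2$ *for all* $t\in\mathbb R^k$.

*Then $\mathcal C(\rho,R,\varepsilon)\ge c\sum_j\log(2+\beta_j)$.*

*Proof* The conditions pass to subfamilies. We first reduce to the case where all $\beta_j\ge120$. If the indices with $\beta_j\ge120$ carry half of the sum, keep only those. Otherwise the sum is at most $2k\log122$. In that case keep $\lfloor k/1440^2\rfloor$ vectors, for which C3 holds with every $\beta_j$ replaced by $120$. If no vector remains, the assertion follows from $\mathcal C\ge1$.

*The random function.* Put $b_j=1+\lfloor\log_{32}(\beta_j/120)\rfloor$ and $b=\sum_jb_j$. It suffices to show $\mathcal C\ge b/15$.

For $0\le i<b_j$, take uniform signs $\sigma_{ji}$ and exponential variables $E_{ji}$ of mean one, all independent. Set

$$h_{ji}=\varepsilon\beta_j16^{-i},\qquad\xi_{ji}=\varepsilon\sum_{l\le i}E_{jl},\qquad a_{j0}=0,\qquad a_{j,i+1}=a_{ji}-\tfrac12\sigma_{ji}4^ih_{ji}.$$

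Note that $h_{ji}\ge120\varepsilon2^i\ge120\varepsilon(i+1)$. Define the affine *pieces* and their upper envelopes by

$$\begin{aligned}\ell_{ji}(x)&=4^{-i}\sigma_{ji}\big(\langle p_j,x\rangle-a_{ji}\big)+h_{ji}/6-\xi_{ji},\\
P_{ji}(x)&=4^{-i}\big|\langle p_j,x\rangle-a_{ji}\big|+h_{ji}/6-\xi_{ji}.\end{aligned}$$

Since $\frac18+\frac1{96}\le\frac16$, the triangle inequality gives

$$P_{j,i+1}\le P_{ji}-\varepsilon E_{j,i+1}.\tag{10}$$

Add the constant piece $\ell_0\equiv-5\varepsilon$, and let $M(x)$ be the maximum of all pieces. With $\Phi$ from Lemma 4 and $\eta=q\delta\le\varepsilon/k$, put

$$f(x)=\tfrac14\Phi\big(\ell_0,(\ell_{ji}(x))_{j,i}\big).$$

*Membership in the class.* Under a displacement $d$, the vector of increments of the pieces has $\ell_\infty$ norm at most $[d]$ and squared $\ell_q$ norm at most $\frac{16}{15}[d]^2$. Lemma 4(ii) yields
$$D_f(x+d,x)\le\min\big\{[d]/2,\ [d]^2/(4\delta)\big\}.$$
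If $[d]\ge2\delta$, then C2 gives $\rho(d)\ge[d]/2$. If $t=[d]/(2\delta)\in(0,1)$, then
$$\rho(d)\ge t^2\rho(d/t)\ge t^2\delta=[d]^2/(4\delta).$$
Hence $f\in\mathcal F_\rho$.

*The minimizer.* Summing geometric series gives
$$|a_{j,b_j}|\le\varepsilon\beta_j,\qquad\sigma_{ji}(a_{j,b_j}-a_{ji})\le-4^ih_{ji}/3.$$
By C3, the least-norm solution $x^*$ of the equations $\langle p_j,x\rangle=a_{j,b_j}$ has norm at most $R$. At this point, $\ell_{ji}(x^*)\le-h_{ji}/6\le-20\varepsilon$. By Lemma 4(iii), only $\ell_0$ has positive weight there. Thus $\nabla f(x^*)=0$ and $\min f=(-5\varepsilon-\eta/2)/4$. Lemma 4(i) now shows that

$$f(x)-\min f\le\varepsilon\quad\Longrightarrow\quad M(x)<0.\tag{11}$$

*Information gained by one query.* Fix the random seed of a method. To *open* a piece means to disclose its sign and its exponential variable. Initially only $\ell_0$ is open. At a query $x$, proceed in two stages.

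- While some closed piece has $P_{ji}(x)$ greater than the largest value at $x$ of the open pieces, open a closed piece with the largest $P_{ji}(x)$. When this stops, the largest open value equals $M(x)$.
- Then open every closed piece with $P_{ji}(x)\ge M(x)-\eta$.

By Lemma 4(iii), the open pieces determine $f(x)$ and $\nabla f(x)$. So each query is a function of the previous disclosures.

By (10), the open pieces form an initial segment of each chain $j$. For the first closed piece of a chain, $P_{ji}(x)$ is a known quantity minus $\varepsilon E_{ji}$. The procedure therefore discloses nothing about closed pieces except a lower bound on this one variable in each chain. Conditionally on all disclosures, the closed signs remain independent and uniform. By memorylessness, the excesses over the disclosed lower bounds, together with all later $E_{ji}$, remain independent exponential variables of mean one.

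In the first stage, each piece is selected without looking at its sign. With probability at least $1/2$ it satisfies $\ell_{ji}(x)=P_{ji}(x)$, which ends the stage. This stage therefore opens at most two pieces in expectation.

At the start of the second stage, it has been disclosed that all closed envelopes are at most $M(x)$. By (10), the $l$th closed envelope in a chain is at most $M(x)-\varepsilon(E_1'+\dots+E_l')$, where the $E_i'$ are conditionally independent exponential variables of mean one. The number of pieces opened in that chain is thus bounded by a Poisson variable of mean $\eta/\varepsilon$. Over all chains, the expectation is at most $k\eta/\varepsilon\le1$.

Hence $n$ queries open at most $3n$ pieces in expectation.

*Conclusion.* Call a piece *high* if $\xi_{ji}\le h_{ji}/6$. Its envelope is then nonnegative everywhere. By Markov's inequality, each piece fails to be high with probability at most $6\varepsilon(i+1)/h_{ji}\le1/20$. So, with probability at least $9/10$, at least $b/2$ pieces are high.

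If the $n$th query is $\varepsilon$-optimal, then by (11) every high piece has been opened. The success probability is therefore at most $1/10+6n/b$. Averaging over the seed, a method that succeeds with probability at least $1/2$ on every instance must have $n\ge b/15$. □

**Theorem 8** *For every modulus $\rho$ and all $R,\varepsilon>0$,*

$$\mathcal C(\rho,R,\varepsilon)\ge c\,\frac{N_*}{\log 2N_*},\qquad N_*=N_*(\rho,R,\varepsilon).$$

*If $N_*=+\infty$, then $\mathcal C=+\infty$.*

*Proof* Let $N<N_*$, $\delta=\varepsilon/N$ and $q=2+\log N$. It suffices to prove $\mathcal C\ge cN/q$, and we may assume $N\ge q$. By (3), the set $K=\frac R{\varepsilon\sqrt N}K_\delta$ satisfies $\mathcal E(K)>N$.

Start from $Q=I$. As long as some $w\in K$ has $\|w\|_{Q^{-1}}>1$, add $w\otimes w$ to $Q$, stopping after at most $N$ additions. If there are $N$ additions, then $\log\det Q\ge N\log2$. If there are fewer, then $Q$ is admissible for $K$, so $\log\det Q>2N$.

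In either case we obtain $w_1,\dots,w_m\in K$, with $m\le N$, such that the singular values $s_1\ge\dots\ge s_m$ of the map $Wt=\sum t_iw_i$ satisfy
$$\sum_j\log(1+s_j^2)\ge N\log2.$$
Terms with $s_j<1/2$ contribute at most $N/4$. Since $\sum_{j\le N}1/j\le q$, there is an index $l$ with

$$s_l\ge\tfrac12,\qquad l\log(1+s_l^2)\ge0.4\,N/q.\tag{12}$$

Let $V$ be the $l\times m$ matrix whose rows are the first $l$ right singular vectors of $W$. Then $VV^T=I$ and $\|Wt\|\ge s_l\|Vt\|$. Applying Lemma 3 to the columns of $V$ gives a set $J$ with $l/7\le|J|\le l$ and

$$\Big\|\sum_{i\in J}t_iw_i\Big\|^2\ge\frac{l\,s_l^2}{4N}\sum_{i\in J}t_i^2.\tag{13}$$

Keep $k=\min\{|J|,\lfloor N/q\rfloor\}$ of these indices, and put $p_i=\frac{\varepsilon\sqrt N}{3R}w_i\in\frac13K_\delta$. Condition C1 holds by the choice of $k$. Condition C2 holds because $k^{1/q}\le e<3$. By (13), C3 holds with $\beta_i=s_l/6\ge1/12$. Lemma 7 and (12) give
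$$\mathcal C\ge ck\log(2+s_l/6)\ge cN/q.\qquad\square$$

The two theorems combine into a statement that does not require $\rho$ to be a modulus.

**Corollary 9** *Let $\rho:H\to[0,+\infty]$ be any even function with $\mathcal C=\mathcal C(\rho,R,\varepsilon)<+\infty$. For every problem (1) with $f\in\mathcal F_\rho$, Algorithm 2 returns an $\varepsilon$-optimal point after at most $C\,\mathcal C\log2\mathcal C$ oracle calls.*

*Proof* Let
$$\rho_1(d)=\sup\{D_f(x\pm d,x):f\in\mathcal F_\rho,\ x\in H\}\le\rho(d).$$
For $f\in\mathcal F_\rho$, we have $\langle f'(z+d)-f'(z),d\rangle\le2\rho_1(d)$ for all $z$. Hence, for integers $m\ge1$,

$$D_f(x+md,x)=\sum_{i=0}^{m-1}\Big[D_f\big(x+(i+1)d,x+id\big)+\langle f'(x+id)-f'(x),d\rangle\Big]\le m^2\rho_1(d).$$

Since $D_f(x+td,x)$ is nondecreasing in $t\ge0$, it follows that $\rho_1(td)\le4t^2\rho_1(d)$ for $t\ge1$. Therefore
$$\rho_2(d)=\sup_{t\ge1}\frac{\rho_1(td)}{4t^2}$$
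is a modulus with $\rho_1/4\le\rho_2\le\rho_1$. In particular, $\mathcal F_{\rho_2}\subset\mathcal F_\rho\subset\mathcal F_{4\rho_2}$.

Multiplying a modulus by $4$ replaces $K_\delta$ by $4K_{\delta/4}$. So (3) gives $N_*(4\rho_2,R,\varepsilon)\le16N_*(\rho_2,R,\varepsilon)$. Apply Theorem 6 to $4\rho_2$ and Theorem 8 to $\rho_2$. □

For objectives of the form $\varphi(Ax)$, with an isotropic smoothness bound on $\varphi$, the logarithm can be removed.

**Theorem 10** *Let $A$ be a compact operator from $H$ to a Hilbert space, with singular values $s_1\ge s_2\ge\cdots$. Let $\Omega:[0,\infty)\to[0,\infty)$ be such that $\Omega(t)/t^2$ is nonincreasing on $(0,\infty)$. Put*
$$\rho(d)=\Omega(\|Ad\|),\qquad\Gamma(\delta)=\inf_{t>0}\frac{\Omega(t)+\delta}t.$$
*Then*

$$N_*=\min\Big\{N\ge1:\ \sum_j\log_+\frac{R\,\Gamma(\varepsilon/N)\,s_j}{\varepsilon\sqrt N}\le N\Big\},\tag{14}$$

*and $cN_*\le\mathcal C(\rho,R,\varepsilon)\le CN_*$. Algorithm 2 attains the upper bound without knowing $A$ or $\Omega$.*

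*Proof* Optimizing over the length of $d$ shows that $p\in K_\delta$ exactly when $\langle p,d\rangle\le\Gamma(\delta)\|Ad\|$ for all $d$. Thus $K_\delta$ is the image of the unit ball under $\Gamma(\delta)A^*$.

For $a\ge0$, an operator $Q\in\mathcal Q$ is admissible for the image of the unit ball under $aA^*$ exactly when $Q\succeq a^2A^*A$. By the min–max principle, $\det Q\ge\prod_j\max\{1,a^2s_j^2\}$. Equality holds for the operator with these eigenvalues in an eigenbasis of $A^*A$. This proves (14), and the upper bound follows from Theorem 6.

For the lower bound, we may assume $N=N_*-1\ge2$. Put
$$\delta=\varepsilon/N,\qquad\beta_j=\frac{R\,\Gamma(\delta)s_j}{\varepsilon\sqrt N},\qquad k=\min\big\{\lfloor N/2\rfloor,\ \#\{j:\beta_j>1\}\big\}.$$
Let $p_j=\Gamma(\delta)s_je_j$ for $j\le k$, where the $e_j$ are the right singular vectors of $A$. With $q=2$, conditions C1 and C3 are immediate, and C2 follows from
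$$[d]\le\Gamma(\delta)\|Ad\|\le\rho(d)+\delta.$$
Since $\sum_j\log_+\beta_j>N$, we have $\sum_{j\le k}\log(2+\beta_j)\ge\lfloor N/2\rfloor$. Lemma 7 completes the proof. □

*Remark 11* Let $\Omega(t)=Lt^{1+\nu}$ with $0\le\nu\le1$, and put $\kappa=LR^{1+\nu}/\varepsilon$. Then $\Gamma(\delta)$ lies between $L^{1/(1+\nu)}\delta^{\nu/(1+\nu)}$ and twice this number. Hence

$$\frac{R\,\Gamma(\varepsilon/N)}{\varepsilon\sqrt N}\le2\kappa^{\frac1{1+\nu}}N^{-\frac12-\frac\nu{1+\nu}},\tag{15}$$

and the reverse inequality holds without the factor $2$. If $s_j=j^{-a}$ with $a>0$, and $\kappa\ge1$, then (14) shows that the complexity has order
$$\kappa^{2/(1+3\nu+2a(1+\nu))},$$
with constants depending on $a$. The classical exponent $2/(1+3\nu)$ is the limit as $a\to0$.

*Remark 12* Mixed smoothness is also covered. Let $\rho(d)=\frac L2\|d\|^2+G\|Pd\|$, where $P$ is an unknown orthogonal projection of rank $k$. Every $p\in K_\delta$ satisfies $\|p-Pp\|\le\sqrt{2L\delta}$ and $\|p\|\le G+\sqrt{2L\delta}$. Lemma 5 applies in (3) once $N\ge2\sqrt{LR^2/\varepsilon}$, and gives
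$$N_*\le C\Big(1+\sqrt{LR^2/\varepsilon}+k\log(2+GR/\varepsilon)\Big).$$
Thus nonsmoothness confined to $k$ hidden directions only adds to the accelerated complexity.

## 4 Applications to data classification and regression problems

We use the extreme learning machine [26], the model on which Algorithm 1 was tested. Given inputs $\zeta_1,\dots,\zeta_m\in\mathbb R^p$, hidden weights $w_k$, biases $b_k$ and an activation $G$ with $|G|\le1$, define the normalized features

$$h_i=M^{-1/2}\big(G(\langle w_k,\zeta_i\rangle+b_k)\big)_{k=1}^M\in\mathbb R^M.$$

Then $\|h_i\|\le1$. The output weights solve

$$\min_{\|x\|\le R}\ \varphi\big(\langle h_1,x\rangle,\dots,\langle h_m,x\rangle\big)+g(x),\tag{16}$$

where $\varphi$ is a convex loss and $g$ is, for example, the LASSO penalty. Algorithm 2 sees only values and subgradients of the first term, and has no access to individual samples. Throughout this section, $0\le\nu\le1$ and $\kappa=LR^{1+\nu}/\varepsilon$.

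### 4.1 Averaged losses

**Corollary 13** *Let $\varphi(a)=\frac1m\sum_i\varphi_i(a_i)$, where each $\varphi_i$ is convex and $|\varphi_i'(s)-\varphi_i'(t)|\le L|s-t|^\nu$ for $s\ne t$. Then Algorithm 2 solves (16) to accuracy $\varepsilon$ with at most $C(1+\kappa^{1/(1+2\nu)})$ oracle calls.*

*Proof* Let $A$ have rows $h_i/\sqrt m$, so that $\sum_js_j^2\le1$. By Jensen's inequality,
$$D_f(x+d,x)\le\frac Lm\sum_i|\langle h_i,d\rangle|^{1+\nu}\le L\|Ad\|^{1+\nu}.$$
Using $\log_+t\le t^2/4$ and (15), the sum in (14) is at most $\kappa^{2/(1+\nu)}N^{-1-2\nu/(1+\nu)}$. This is at most $N$ when $N\ge\kappa^{1/(1+2\nu)}$. □

Table 1 compares the resulting orders with those of the universal method [5]. Both columns are independent of $m$ and $M$.

**Table 1** Oracle calls for fixed $L$ and $R$

| Loss | Universal method [5] | Algorithm 2 |
|---|---|---|
| Hinge or absolute deviation | $\varepsilon^{-2}$ | $\varepsilon^{-1}$ |
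| $\lvert t\rvert^{1+\nu}$ | $\varepsilon^{-2/(1+3\nu)}$ | $\varepsilon^{-1/(1+2\nu)}$ |
| Logistic or squared | $\varepsilon^{-1/2}$ | $\varepsilon^{-1/3}$ |

For quadratic objectives, the exponent $1/3$ appears in [9], up to logarithms. Our lower bounds concern the whole class $\mathcal F_\rho$. We do not claim that Corollary 13 is optimal for the smaller class of sample averages.

### 4.2 Sigmoid networks

For the sigmoid activation and a fixed input dimension, the dependence on the accuracy is polylogarithmic. The loss need not be smooth or an average; the maximal absolute error over the samples is allowed.

**Corollary 14** *Let $G(t)=1/(1+e^{-t})$, $\|\zeta_i\|\le1$ and $\|w_k\|\le W$, where $W>0$. Suppose that $D_\varphi(a+t,a)\le L\|t\|_\infty^{1+\nu}$ for all $a,t\in\mathbb R^m$. Then Algorithm 2 solves (16) to accuracy $\varepsilon$ with at most $C_{p,W}\log^{p+1}(2+\kappa)$ oracle calls, where $C_{p,W}$ depends only on $p$ and $W$.*

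*Proof* Take the modulus $\rho(d)=L\max_i|\langle h_i,d\rangle|^{1+\nu}$. Optimizing over the length of $d$ gives $K_\delta=\Gamma(\delta)\operatorname{conv}\{\pm h_i\}$, with $\Gamma$ as in Remark 11. By (15), the set in (3) is contained in $a\operatorname{conv}\{\pm h_i\}$, where $a=2(1+\kappa)$.

Each function $t\mapsto G(Wt+b_k)$ is analytic and bounded by $1$ in the strip $|\operatorname{Im}t|\le\pi/(2W)$. By Bernstein's theorem [27, Theorem 8.2], it is approximated on $[-1,1]$ by a polynomial of degree $n$ with error at most $C_We^{-c_Wn}$. Substitute $t=\langle w_k,\zeta\rangle/W$. Then every $h_i$ lies within $C_We^{-c_Wn}$ of the value at $\zeta_i$ of one vector-valued polynomial of degree $n$. The values of this polynomial span a subspace of dimension at most $(n+1)^p$.

Choose $n=O_W(\log(2+\kappa))$ so that $aC_We^{-c_Wn}\le1/\sqrt2$. Lemma 5 gives
$$N_*\le1+\tfrac12(n+1)^p\log(1+2a^2),$$
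and Theorem 6 applies. □

## 5 Conclusions

On a Hilbert ball of known radius, a forward–backward method need not know how smooth $f$ is, or in which directions. For every even bound $\rho$ in (2), the deterministic Algorithm 2 comes within one logarithmic factor of the worst-case oracle complexity of the best randomized method built for $\rho$. For the moduli $\Omega(\|Ad\|)$ of Theorem 10, it is optimal up to an absolute constant, and (14) gives the complexity.

These results concern function values and oracle calls. The algorithm needs centroids of log-concave measures in dimension $O(N)$ and proximal steps in a variable metric. Its constants are large, and we make no claim about practical running time. Two questions remain open: whether the logarithm in Corollary 9 can be removed, and what the exact complexity is for averages of nonsmooth scalar losses.
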